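# THE SONORITY OF AN ERGODIC SIGNAL IN THE LONG-WINDOW LIMIT

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ – *Nous étudions la sonorité d'un signal stationnaire ergodique de variance finie, calculée avec une fenêtre gaussienne dont la largeur tend vers l'infini. Nous la relions à la part chaotique de l'énergie du signal et à la dimension d'information de sa mesure spectrale.*

MOTS CLÉS – Dimension d'information, Facteur de Pinsker, Sonorité, Spectrogramme, Universalité

SUMMARY – *The speech sonority is built from relative entropies between neighboring normalized columns of a spectrogram. We study it for a stationary ergodic signal of finite variance, with a Gaussian window whose width tends to infinity. No mixing condition is assumed. On almost every realization, around a typical frequency, the part of the signal orthogonal to its zero-entropy factor has the spectrogram of an independent Gaussian noise. We deduce that the relative entropy is asymptotically at least a universal constant times the share of energy carried by this part. Equality holds when the rest of the signal has discrete spectrum. For infinitesimal lags, after averaging over time and over the logarithm of the width, the rescaled relative entropy is at most the information dimension of the spectral measure, with equality for Gaussian signals. For speech modeled by long noisy and periodic segments, we obtain cut-points which do not depend on the language.*

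KEYWORDS – Information dimension, Pinsker factor, Spectrogram, Speech sonority, Universal cut-points

## 1. INTRODUCTION

The sonority was introduced by Galves *et al.* [2002] as an automatic index of the regularity of speech. One computes relative entropies between neighboring normalized columns of the spectrogram, averages them, and applies a decreasing function. Cassandro *et al.* [2007] observe that the result is high where the signal is regular and low where it is chaotic. They model it by a family of tied quantized chains, in which the regions of sonority, and the distribution inside each region, are the same for all languages. They motivate this universality by human physiology, and leave open the question of the universality of the distributions.

This raises a prior question. Which property of a sound does the sonority measure, and why should sounds with different spectra and different laws share the same levels?

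We answer this question for stationary ergodic signals of finite variance, in the limit of a long Gaussian window. Such a signal is the sum of a predictable part, of zero entropy, and of a chaotic part. Let $\theta$ be the share of the energy carried by the chaotic part. Suppose that the predictable part has discrete spectrum, as a periodic voicing does. We prove that the relative entropy between two columns lying $\tau$ window widths apart then converges almost surely to

$$(1-e^{-\tau^2/2})\,\theta .$$

Nothing else about the signal survives in the limit. For an arbitrary predictable part the same expression is a lower bound. In the other direction, for infinitesimal lags and on average over times and scales, the index is bounded by the information dimension of the spectral measure. Gaussian signals attain this bound, so that on a fractal spectrum the sonority computes a fractal dimension.

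The limit and the lower bound rest on a limit theorem for the spectrogram of a single realization. It requires no independence, no rate of mixing and no moment beyond the second. To our knowledge it is new, as are the results on the sonority.

Section 2 contains the limit theorem for spectrograms, and Section 3 the results on the sonority. Section 4 applies them to tied quantized chains. Earlier work and the limitations of the results are discussed in Section 5. All proofs are collected in the appendix.

## 2. SPECTROGRAMS OF ERGODIC SIGNALS

ASSUMPTION 1. *The signal is $x_k=x_0\circ\sigma^k$, $k\in\mathbf Z$, where $\sigma$ is an invertible ergodic measure-preserving transformation of a standard probability space, and $x_0$ is a real or complex random variable with $0<\mathbb E|x_0|^2<\infty$.*

Every nonzero stationary ergodic sequence of finite variance can be written in this way.

Let $\mathcal P$ be the Pinsker $\sigma$-field, that is, the largest invariant $\sigma$-field on which $\sigma$ has zero Kolmogorov–Sinai entropy. We call

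$$v_k=\mathbb E[x_k\mid\mathcal P]\qquad\text{and}\qquad n_k=x_k-v_k$$

the *predictable part* and the *chaotic part* of the signal. Let $m$ be the uniform probability on $\mathbf T=\mathbf R/2\pi\mathbf Z$. The spectral measure $\mu$ is defined by $\mathbb E\,x_k\bar x_0=\int e^{ik\omega}\mu(d\omega)$. It decomposes as

$$\mu=\mu_v+f\,m ,$$

where $\mu_v$ is the spectral measure of $v$ and $f$ is the spectral density of $n$. The existence of $f$ is classical, and is recovered in the proof of Theorem 1.

We have $v$ constant for every observable of a K-system. This covers functions of independent sequences, of aperiodic irreducible positive recurrent Markov chains, and of Gaussian sequences with a spectral density. For an observable of the product of a K-system and an ergodic rotation, $\mu_v$ is purely atomic. This covers a periodic voicing which is added to a noise, modulates it, or is combined with it nonlinearly.

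Let $g(u)=\pi^{-1/4}e^{-u^2/2}$. For a window width $w\ge1$, a time $t\in\mathbf R$ and a frequency $\omega\in\mathbf T$, put

$$V_wx(t,\omega)=\frac1{\sqrt w}\sum_k x_k\,g\Big(\frac{k-t}{w}\Big)e^{-ik\omega},\qquad Q_w=|V_wx|^2 .$$

The function $Q_w$ is the spectrogram. To look at it near a frequency $\omega$, at the resolution of the window, we define

$$Z_{w,\omega}x(s,y)=V_wx(sw,\ \omega+y/w),\qquad (s,y)\in\mathbf R^2 .$$

This function belongs to the space $\mathcal H$ of functions $F(s,y)=e^{-s^2/2}H(s-iy)$ with $H$ entire. We give $\mathcal H$ the topology of locally uniform convergence. The same transform, applied to a standard circular complex white noise $d\mathcal W$, gives the random element of $\mathcal H$

$$G(s,y)=\int g(u-s)\,e^{-iyu}\,d\mathcal W(u).$$

We write $\mathbb E_G$ for the expectation over $G$ alone.

THEOREM 1. *Under Assumption 1, almost every realization of the signal has the following property. For every bounded continuous function $\Phi$ on $\mathbf T\times\mathcal H\times\mathcal H$, as $w\to\infty$,*

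$$\int\Phi\big(\omega,Z_{w,\omega}v,Z_{w,\omega}n\big)\,dm-\int\mathbb E_G\,\Phi\big(\omega,Z_{w,\omega}v,\sqrt{f(\omega)}\,G\big)\,dm\longrightarrow0 .$$

*If moreover $\mu_v$ is singular, then $Z_{w,\omega}v\to0$ in $m$-measure. In that case the law of $(\omega,Z_{w,\omega}x)$ under $m$ converges to that of $(\omega,\sqrt{f(\omega)}\,G)$, with $G$ independent of $\omega$.*

In this statement the recording is fixed, and only the frequency is drawn at random. The chaotic part may depend on the predictable part in an arbitrary way. This dependence disappears in the limit.

## 3. THE SONORITY

Fix a frequency band $B$, which is an arc or the whole circle. The energy of the column at time $t$, the normalized column, and the relative entropy between two columns are

$$M_w(t)=\int_BQ_w(t,\omega)\,dm,\qquad p_t=\frac{Q_w(t,\cdot)}{M_w(t)},\qquad K_w(t,t')=\int_Bp_t\log\frac{p_t}{p_{t'}}\,dm .$$

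Following the description in Cassandro *et al.* [2007], we define the sonority by

$$S_w(t)=\chi\Big(\sum_i\gamma_i\,K_w(t+s_iw,\ t+s_i'w)\Big). \tag{1}$$

Here the sum is finite, $\gamma_i>0$ and $s_i\ne s_i'$. The function $\chi:[0,\infty)\to(0,1]$ is continuous and strictly decreasing, with $\chi(0)=1$.

We call $B$ *admissible* if $\mu(B)>0$ and $\mu(\partial B)=0$. The chaotic share of the energy in the band is then

$$\theta_B=\frac1{\mu(B)}\int_Bf\,dm .$$

THEOREM 2. *Under Assumption 1, let $B$ be admissible. Almost surely, the following statements hold for all $s,s'\in\mathbf R$, with $\kappa=1-e^{-(s-s')^2/2}$.*

*(i) In all cases, $\displaystyle\liminf_{w\to\infty}K_w(sw,s'w)\ge\kappa\,\theta_B$.*

*(ii) If $\mu_v$ is purely atomic (possibly zero), then $K_w(sw,s'w)\to\kappa\,\theta_B$.*

*(iii) If $\mu_v$ is singular and $\mu_v(B)>0$, and if $K_w^v$ denotes the relative entropy computed from $v$ alone, then*

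$$K_w(sw,s'w)=\kappa\,\theta_B+(1-\theta_B)\,K^v_w(sw,s'w)+o(1).$$

Put $\bar\kappa=\sum_i\gamma_i(1-e^{-(s_i-s_i')^2/2})$. In case (ii) we obtain

$$S_w(0)\longrightarrow\chi(\bar\kappa\,\theta_B)\quad\text{almost surely.} \tag{2}$$

Thus all purely chaotic signals have the same limiting sonority $\chi(\bar\kappa)$, whatever their spectrum and their law. By (i) with $B=\mathbf T$, the sonority of any signal of positive entropy eventually stays away from 1.

We next consider signals whose predictable part may have continuous spectrum. Take $B=\mathbf T$, write $\theta=\theta_{\mathbf T}$, and normalize the signal so that $\mathbb E|x_0|^2=1$. For small lags the relative entropy is governed by

$$J_w(t)=w^2\int\frac{(\partial_tp_t)^2}{p_t}\,dm .$$

Indeed $J_w(t)=\lim_{\tau\to0}2\tau^{-2}K_w(t,t+\tau w)$ whenever the column has no zero, which is the case outside a discrete set of times. We average $J_w$ along the recording, with the energy as weight, and then over scales:

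$$\bar J(w)=\lim_{T\to\infty}\frac{\int_0^TM_wJ_w\,dt}{\int_0^TM_w\,dt},\qquad \mathcal J(W)=\frac1{\log W}\int_1^W\bar J(w)\,\frac{dw}w .$$

The first limit exists almost surely and is not random, by the ergodic theorem.

Let $\mathrm{Ent}_W(\mu)$ be the Shannon entropy of $\mu$ on the partition of $\mathbf T$ into $\lceil W\rceil$ equal arcs. The upper information dimension $\overline{\dim}\,\mu$ is the upper limit of $\mathrm{Ent}_W(\mu)/\log W$ (see [Rényi, 1959]). We write $\dim\mu$ when the limit exists.

THEOREM 3. *Under Assumption 1, with $B=\mathbf T$ and $\mathbb E|x_0|^2=1$,*

$$\theta\ \le\ \liminf_{W\to\infty}\mathcal J(W)\ \le\ \limsup_{W\to\infty}\mathcal J(W)\ \le\ \overline{\dim}\,\mu .$$

*Suppose in addition that the signal is Gaussian or, more generally, that $\mathbb E|Y|^4\le C(\mathbb E|Y|^2)^2$ for some $C$ and all finite linear combinations $Y$ of the $x_k$. Then*

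$$\mathcal J(W)=\frac{\mathrm{Ent}_W(\mu)}{\log W}+o(1),$$

*and so $\mathcal J(W)\to\dim\mu$ whenever this dimension exists.*

For instance, a Gaussian signal whose spectral measure is the middle-thirds Cantor measure has $\mathcal J(W)\to\log2/\log3$. For general signals the spectrum does not determine the answer, even when it is flat.

PROPOSITION 1. *There is a complex signal satisfying Assumption 1, with $|x_k|=1$ and $\mu=m$, for which $\mathcal J(W)\to0$.*

This signal has exactly the correlations of Gaussian white noise, for which $\mathcal J(W)\to1$. It shows that $\theta$ cannot be replaced in Theorem 3 by the share of absolutely continuous spectrum.

## 4. AN ACOUSTIC MODEL FOR THE UNIVERSAL CUT-POINTS

For each language $l\in\mathcal L$, let $(X^l_t)_{t\in\mathbf Z}$ be a stationary ergodic chain with values in $\{0,\dots,N\}$. To each symbol $j$ we attach a source $x^{l,j}$ satisfying Assumption 1. We assume that its predictable part has purely atomic spectrum and that $B$ is admissible for it. Its chaotic share in $B$ is denoted by $\theta^{l,j}$.

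The speech signal of language $l$ equals $x_k^{l,j}$, with $j=X_t^l$, on the segment $(t-\frac12)T_w\le k<(t+\frac12)T_w$. The durations $T_w$ are integers with $T_w/w\to\infty$. Let $S^l_w$ be the sonority of this signal.

COROLLARY 1. *In this model, for all $l$ and $t$, the sonority $S^l_w(tT_w)$ converges in probability to $\chi(\bar\kappa\,\theta^{l,X^l_t})$.*

*Suppose that there are numbers $\vartheta_1,\dots,\vartheta_N$ with $\theta^{l,j-1}>\vartheta_j>\theta^{l,j}$ for all $l$ and $j$. Then quantizing $S_w^l(tT_w)$ at the cut-points $c_j=\chi(\bar\kappa\vartheta_j)$ returns $X^l_t$ with probability tending to 1, in every language. If moreover $\theta^{l,j}$ does not depend on $l$, the limit processes form a family of tied quantized chains whose conditional distributions are point masses.*

Here the top region of sonority is taken to contain 1. For two symbols, one purely chaotic and one periodic, the hypotheses on the shares hold automatically, because the shares are 1 and 0. Every point of $(\chi(\bar\kappa),1)$ is then a universal cut-point, although the sources may differ arbitrarily from one language to another. For these two classes, universality is a property of the index and needs no physiological explanation. For a mixed class, such as voiced fricatives, the limiting level is universal exactly when the chaotic share is.

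If the band contains only a bounded number of resolution cells, the averaging behind (2) does not take place. The limiting distribution is still universal.

COROLLARY 2. *Under Assumption 1, suppose that $\mu_v$ is singular and that $\theta>0$. Fix $b>0$, draw $\omega$ uniformly from $\{f>0\}$, and use the band $[\omega,\omega+b/w]$. For almost every realization of the signal, the distribution of $S_w(0)$ converges to a law which depends only on $b$ and on the choices made in (1). Moreover the zeros of $Z_{w,\omega}x$ converge in distribution to those of $G$.*

## 5. DISCUSSION

The work on the sonority known to us is empirical, or takes the sonority process as given. Cros *et al.* [2005] compare it with the intra-oral pressure. Cassandro *et al.* [2007] estimate the cut-points assuming universality, and Nobre [2008] models the resulting symbolic chains. The present results start from the acoustic signal.

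The idea of freezing a realization and drawing the frequency at random goes back to Salem and Zygmund [1954], for independent signs. Functional versions were obtained by Angst and Poly [2021] for independent coefficients, and by Angst, Pautrel and Poly [2022] for stationary Gaussian ones. Bardenet, Flamant and Chainais [2020] identified the spectrogram of Gaussian white noise with the planar Gaussian entire function.

For general dependent sequences, the closest result is the central limit theorem of Peligrad and Wu [2010] for Fourier transforms at almost every fixed frequency. Related results are in Cohen and Conze [2013], and in Barrera and Peligrad [2016], who condition on the past. In those theorems the signal, or at least its future, remains random. Theorem 1 holds on a single realization and jointly with an arbitrary zero-entropy part. Its proof borrows martingale approximation from this literature, and the product $\prod(1+i\eta_k)$ from Salem and Zygmund and from McLeish [1974]. The additional step is a blockwise use of Bessel's inequality, which gives a summable error without any mixing.

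Limit theorems for nonlinear functionals of the periodogram, such as those of Faÿ, Moulines and Soulier [2002], concern linear processes and impose conditions on the law of the innovations. Here the logarithm is controlled by a deterministic estimate (Lemma 2), so that discrete-valued signals need no special treatment.

Theorem 3 uses an identity of Carlen [1991] for the Fisher information of a Gaussian spectrogram. The link between Gaussian smoothing and dimension is due to Guionnet and Shlyakhtenko [2007] and to Wu and Verdú [2011]. Varying the width of the window is akin to the flow studied for the Hausdorff–Young inequality by Ivanisvili and Volberg [2017].

Our results concern an idealized sonority. The window is exactly Gaussian, frequencies are integrated rather than sampled, and no rate of convergence is claimed. We have not tested how well the limit describes the short windows used on real speech. In particular, Corollaries 1 and 2 do not say that the assumption of Cassandro *et al.* holds exactly at a fixed width. They do suggest an experiment. By (2), filtering a sustained sound should affect its sonority only through the chaotic share of the energy in the band.

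## PROOFS

We write $D_R$ for the closed disc of radius $R$ centered at the origin, and $\|F\|_R=\max_{D_R}|F|$. The constants $C$ do not depend on $w$. We abbreviate $Z_{w,\omega}$ to $Z$, and for a sequence $a$ we put

$$\mathcal E_w(a)=\frac1w\sum_k|a_k|^2e^{-k^2/2w^2}.$$

Let $Y_k=Y_0\circ\sigma^k$ be integrable. Birkhoff's theorem and approximation by step functions give, almost surely,

$$\frac1w\sum_k\phi(k/w)\,Y_k\longrightarrow\mathbb E\,Y_0\int\phi \tag{3}$$

for all continuous $\phi$ with $\phi(u)=O(u^{-2})$ at infinity. We begin with four lemmas.

LEMMA 1. *For $F\in\mathcal H$, and for any sequence $a$ with $\mathcal E_w(a)<\infty$,*

$$\|F\|_R^2\le C_R\iint_{D_{R+1}}|F|^2,\qquad\int\|Za\|_R^2\,dm\le C_R\,\mathcal E_w(a).$$

*If $a_k=a_0\circ\sigma^k$ with $a_0\in L^2$, then almost surely $\mathcal E_w(a)\to\sqrt{2\pi}\,\mathbb E|a_0|^2$, and for every $s$ the measure $|V_wa(sw,\cdot)|^2\,m$ converges weakly to the spectral measure of $a$.*

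*Proof of Lemma 1.* The first bound is the sub-mean value inequality for $|H|^2$. By Parseval's identity,

$$\int|Za(s,y)|^2\,dm=\frac1w\sum_k|a_k|^2g(k/w-s)^2\le e^{s^2}\mathcal E_w(a),$$

which gives the second bound. The limit of $\mathcal E_w(a)$ is a case of (3). Finally,

$$\int e^{ij\omega}|V_wa(sw,\omega)|^2\,dm=\frac1w\sum_ka_{k+j}\,\bar a_k\;g\Big(\frac{k+j}w-s\Big)g\Big(\frac kw-s\Big).$$

Replacing $(k+j)/w$ by $k/w$ changes this by $O(1/w)$. By (3) it therefore tends to $\mathbb E\,a_j\bar a_0$. ■

Let $d(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta\ge0$. Given $s$, $s'$ and $b>0$, define for $F\in\mathcal H$

$$\Lambda(F)=\int_0^bd\big(|F(s,y)|^2,|F(s',y)|^2\big)\,dy,\qquad\Lambda_0(F)=4\int_0^b\big(\partial_s|F|(0,y)\big)^2dy ,$$

with value 0 at $F=0$. We take $b=1$ everywhere except in the proof of Corollary 2.

LEMMA 2. *The functionals $\Lambda$ and $\Lambda_0$ are continuous on $\mathcal H$. There is $R$ such that $\Lambda(F)\le C\|F\|_R^2$ and, for every $\varepsilon>0$,*

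$$|\Lambda(F+F')-\Lambda(F)|\le\varepsilon\|F\|_R^2+C_\varepsilon\|F'\|_R^2 . \tag{4}$$

*The same bounds hold for $\Lambda_0$.*

*Proof of Lemma 2.* Put $r=|s|+|s'|+b$ and $R=6r$. We only use that $H$ is analytic in the interior of $D_R$. Suppose $H\not\equiv0$. Let $a=\max_{D_r}|H|$, attained at $z_0$, and let $A=\max_{D_{5r}}|H|$. The function $u=\log(A/|H|)$ is nonnegative on the disc with center $z_0$ and radius $4r$. By the Poisson–Jensen formula,

$$u=u_0+\sum_\zeta\mathcal G(\cdot,\zeta),$$

where $u_0\ge0$ is harmonic, $\mathcal G$ is the Green function of this disc, and $\zeta$ runs over the zeros of $H$ in it.

Let $I$ be a segment in $D_r$. It lies within distance $2r$ of $z_0$. On $I$, Harnack's inequality gives $u_0\le3u_0(z_0)$, and also $\mathcal G(\cdot,\zeta)\le5\,\mathcal G(z_0,\zeta)$ when $|\zeta-z_0|\ge3r$. When $|\zeta-z_0|<3r$, we have $\mathcal G(z_0,\zeta)\ge\log(4/3)$, while $\mathcal G(z,\zeta)\le\log(8r/|z-\zeta|)$ has bounded norm in $L^2(I)$. Summing these estimates, we obtain

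$$\|u\|_{L^2(I)}\le C\,u(z_0)=C\log(A/a). \tag{5}$$

The integrand of $\Lambda$ is at most $a^2\big(s'^2+2u(s'-iy)+1\big)$. Hence

$$\Lambda(F)\le Ca^2\big(1+\log(A/a)\big)\le CA^2 .$$

This proves the first bound and the continuity at 0. Now let $H_j\to H\not\equiv0$ locally uniformly. The integrands converge except at finitely many points, and by (5) they are bounded in $L^2$. So $\Lambda$ is continuous at $H$.

For $\Lambda_0$ we use $\partial_s|F|=\mathrm{Re}(\bar F\,\partial_sF)/|F|$. The bound follows from Cauchy's estimates, and the continuity from dominated convergence.

By Montel's theorem and this continuity, there is $\delta>0$ such that the left side of (4) is at most $\varepsilon$ when $\|F\|_R\le1$ and $\|F'\|_R\le\delta$. Both functionals are homogeneous of degree two, so (4) holds when $\|F'\|_R\le\delta\|F\|_R$. In the opposite case it follows from the first bound. ■

LEMMA 3. *Let $b=1$. For every $F\in\mathcal H$ and $c\ge0$,*

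$$\mathbb E_G\,\Lambda(F+\sqrt c\,G)\ge\kappa c,\qquad\mathbb E_G\,\Lambda_0(F+\sqrt c\,G)\ge c,$$

*with equality when $F=0$.*

*Proof of Lemma 3.* By homogeneity we may take $c=1$. Fix $y$. The variables $N=G(s,y)$ and $N'=G(s',y)$ are jointly circular Gaussian, with variance 1 and correlation $\rho=e^{-(s-s')^2/4}$. Note that $\kappa=1-\rho^2$. Put $z=F(s,y)$, $z'=F(s',y)$, $\alpha=|z|^2$ and $\beta=|z'|^2$.

Define $\ell$ by $\ell(|z|^2)=\mathbb E\log|z+N|^2$. Since $\partial\bar\partial\log|z|^2=\pi\delta_0$, we have $(u\ell'(u))'=e^{-u}$. Thus $\ell'(u)=(1-e^{-u})/u$, which lies in $(0,1]$.

We have $\mathbb E[N\mid N']=\rho N'$ and $\mathbb E[\,|N|^2-1\mid N']=\rho^2(|N'|^2-1)$. Differentiating the Gaussian density with respect to its center therefore gives

$$\mathbb E\,|z+N|^2\log|z'+N'|^2=(\alpha+1)\ell(\beta)+2\rho\,\mathrm{Re}(\bar zz')\,\ell'(\beta)+\rho^2e^{-\beta}.$$

The case $z'=z$, $\rho=1$ reads $\mathbb E|z+N|^2\log|z+N|^2=(\alpha+1)\ell(\alpha)+2-e^{-\alpha}$. Subtracting, we find

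$$\mathbb E\,d\big(|z+N|^2,|z'+N'|^2\big)=1-\rho^2+\ell'(\beta)\,|z-\rho z'|^2+\Gamma(\alpha,\beta),$$

where

$$\Gamma(\alpha,\beta)=(\alpha+1)\big(\ell(\alpha)-\ell(\beta)\big)+1-e^{-\alpha}-\alpha+\beta-\alpha\,\ell'(\beta).$$

Now $\Gamma(\alpha,\alpha)=0$. Since $u(\ell'+\ell'')=1-\ell'$, we also have

$$\partial_\beta\Gamma=(1-\alpha/\beta)\big(1-\ell'(\beta)\big),$$

which has the sign of $\beta-\alpha$. Hence $\Gamma\ge0$, and the claims about $\Lambda$ follow by integration in $y$.

For $\Lambda_0$, the variable $\partial_sG(0,y)$ is circular Gaussian with variance $\int g'^2=1/2$. It is independent of $G(0,y)$, because $\int gg'=0$. Given $G(0,y)$, the derivative $\partial_s|F+G|(0,y)$ therefore has variance $1/4$. It is centered when $F=0$. ■

LEMMA 4. *Let $a_k=\sum_jc_je^{ik\lambda_j}$ be a finite sum. Suppose that the points $\lambda_j+2\pi l$, $l\in\mathbf Z$, are at mutual distances at least $A/w$, with $A\ge1$. Then*

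$$\int\Lambda(Za)\,dm\le\varepsilon(A)\sum_j|c_j|^2,$$

*where $\varepsilon(A)\to0$ as $A\to\infty$, independently of $w$ and $a$. The same holds for $\Lambda_0$.*

*Proof of Lemma 4.* By Poisson summation, the transform of the pure tone $e^{ik\lambda_j}$ is

$$\sqrt{2\pi w}\sum_{\lambda\in\lambda_j+2\pi\mathbf Z}g\big(w(\omega-\lambda)\big)\,e^{-it(\omega-\lambda)} . \tag{6}$$

Thus $Za=\sum_\lambda F_\lambda$, where each $F_\lambda\in\mathcal H$ has modulus independent of $s$. In particular $\Lambda(F_\lambda)=\Lambda_0(F_\lambda)=0$. Write $c_\lambda$ for the coefficient attached to $\lambda$, and $e_\lambda=e^{-w^2(\omega-\lambda)^2/4}$. Then $\|F_\lambda\|_R\le C\sqrt w\,|c_\lambda|\,e_\lambda$.

Let $F$ be the term with $\lambda$ nearest to $\omega$, and let $F'$ be the sum of the others. Both $\|F\|_R^2$ and, by the Cauchy–Schwarz inequality, $e^{A^2/16}\|F'\|_R^2$ are at most $Cw\sum_\lambda|c_\lambda|^2e_\lambda$. The integral of this last expression is at most $C\sum_j|c_j|^2$. We conclude by (4). ■

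*Proof of Theorem 1.* We use the theorem of Rokhlin and Sinai [1961]. It provides a $\sigma$-field $\mathcal F_0$ such that the $\sigma$-fields $\mathcal F_k=\sigma^{-k}\mathcal F_0$ increase with $k$, generate the whole $\sigma$-field, and have intersection $\mathcal P$, all modulo null sets.

*Step 1. Approximation by martingales.* By martingale convergence, $n_0$ is an $L^2$ limit of variables

$$n_0'=\mathbb E[Y\mid\mathcal F_r]-\mathbb E[Y\mid\mathcal F_{-r-1}],\qquad Y\text{ bounded}.$$

Put $\delta^j_k=\big(\mathbb E[Y\mid\mathcal F_j]-\mathbb E[Y\mid\mathcal F_{j-1}]\big)\circ\sigma^{k-j}$. For each $j$ this is a bounded stationary sequence of martingale differences for $(\mathcal F_k)$, and $n'_k=\sum_{|j|\le r}\delta^j_{k+j}$. The sequence $n'$ has spectral density

$$f'(\omega)=\mathbb E|\Delta_0(\omega)|^2,\qquad\text{where}\quad\Delta_k(\omega)=\sum_{|j|\le r}e^{ij\omega}\delta^j_k .$$

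The total variation norm of the difference between the spectral measures of $n$ and $n'$ is at most $\|n_0-n_0'\|_2(\|n_0\|_2+\|n_0'\|_2)$. Hence $f$ exists, and $f'\to f$ in $L^1(m)$.

For a Schwartz function $\phi$, put $U^\phi_wa(\omega)=w^{-1/2}\sum_ka_k\,\phi(k/w)e^{-ik\omega}$. Fix Schwartz functions $\phi,\phi_1$ and an integer $j_1$. Put

$$\psi_w(\omega)=\exp\big(ij_1\omega+i\,\mathrm{Re}\,U_w^{\phi_1}v(\omega)\big),$$

which is $\mathcal P$-measurable. We claim that, almost surely,

$$\int\psi_w\Big(e^{i\,\mathrm{Re}\,U^\phi_wn}-e^{-f\|\phi\|_2^2/4}\Big)\,dm\longrightarrow0 . \tag{7}$$

For $a_k=a_0\circ\sigma^k$, Parseval's identity and (3) give $\|U^\phi_wa\|_{L^2(m)}\to\|a_0\|_2\|\phi\|_2$ almost surely. It is therefore enough to prove (7) with $(n',f')$ in place of $(n,f)$, and with $\phi$ compactly supported.

*Step 2. The product formula.* Put

$$\eta_k(\omega)=w^{-1/2}\,\mathrm{Re}\big(\phi(k/w)e^{-ik\omega}\Delta_k(\omega)\big).$$

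These variables are $O(w^{-1/2})$, and they vanish outside an interval of $O(w)$ indices. Shifting indices gives $\mathrm{Re}\,U^\phi_wn'=\sum_k\eta_k+O(w^{-1/2})$, uniformly in $\omega$. Moreover

$$\sum_k\eta_k^2=\frac1{2w}\sum_k|\phi(k/w)|^2|\Delta_k|^2+\frac1{2w}\,\mathrm{Re}\sum_k\phi(k/w)^2e^{-2ik\omega}\Delta_k^2 .$$

Expand $|\Delta_k|^2$ and $\Delta_k^2$ into their finitely many monomials in $e^{i\omega}$. By (3), the first term tends almost surely to $f'\|\phi\|_2^2/2$, uniformly in $\omega$. By Parseval's identity, the second is $O(w^{-1/2})$ in $L^2(m)$.

The products $\Pi_k=\prod_{l\le k}(1+i\eta_l)$ are uniformly bounded, since $\sum\eta_l^2$ is. As $e^{i\eta}=(1+i\eta)\,e^{-\eta^2/2+O(|\eta|^3)}$, the integral in (7) differs by $o(1)$, almost surely, from

$$R_w=\int\tilde\psi\,(\Pi_\infty-1)\,dm=i\sum_k\int\tilde\psi\,\Pi_{k-1}\,\eta_k\,dm,\qquad\tilde\psi=\psi_w\,e^{-f'\|\phi\|_2^2/4}.$$

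*Step 3. A bound without mixing.* Since $\tilde\psi$ is $\mathcal P$-measurable, the terms of the last sum are martingale differences. The function $\eta_k$ is a combination of the exponentials $e^{\pm i(k-j)\omega}$, $|j|\le r$, with coefficients $O(w^{-1/2})$. Denoting Fourier coefficients by a hat, we get

$$\mathbb E|R_w|^2\le\frac Cw\sum_{|j|\le r}\sum_{\pm}\sum_k\mathbb E\,\Big|\widehat{\tilde\psi\,\Pi_{k-1}}\big(\pm(k-j)\big)\Big|^2 ,$$

where $k$ runs over $O(w)$ consecutive indices. Cut these indices into $O(\sqrt w)$ blocks of length at most $\sqrt w$. In each block, replace $\Pi_{k-1}$ by its value at the start of the block.

For each $\omega$, the sequence $(\Pi_k)$ is a martingale with increments $O(w^{-1/2})$. The replacement therefore changes each Fourier coefficient by a quantity of mean square $O(w^{-1/2})$. These errors add up to $O(\sqrt w)$.

After the replacement, and for fixed $j$ and sign, the terms of a block are distinct Fourier coefficients of one bounded function. By Bessel's inequality each block contributes $O(1)$. Consequently

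$$\mathbb E|R_w|^2\le C\,w^{-1/2}.$$

By the Borel–Cantelli lemma, (7) holds along $w_l=l^3$. For $w_l\le w\le w_{l+1}$, Parseval's identity gives

$$\|U^\phi_wa-U^\phi_{w_l}a\|^2_{L^2(m)}\le C\Big(\frac{w_{l+1}}{w_l}-1\Big)^2\,\frac1{w_l}\sum_k\frac{|a_k|^2}{1+(k/w_l)^2},$$

which tends to 0 by (3). Applying this to $(\phi,n')$ and to $(\phi_1,v)$ completes the proof of (7).

*Step 4. Identification of the limit.* A linear combination of values of $Za$ has the form $U^\phi_wa$, where $\phi$ is the corresponding combination of the functions $g(u-s)e^{-iyu}$. The same combination of values of $G$ is $\int\phi\,d\mathcal W$, whose real part is Gaussian with variance $\|\phi\|_2^2/2$. Fix a realization for which (7) holds for all $j_1$ and all such $\phi,\phi_1$ with rational points and rational complex coefficients.

By Lemma 1 and Montel's theorem, the laws of $(\omega,Zv,Zn)$ under $m$ are tight. Let $(\omega,F,F')$ be a limit along a subsequence. The first marginal is always $m$. By Lusin's theorem we may therefore treat $f$ as a continuous function when passing to the limit. Then (7) shows that $(\omega,F,F')$ has the law of $(\omega,F,\sqrt{f(\omega)}\,G)$, with $G$ independent of $(\omega,F)$. This is also the limit of $(\omega,Zv,\sqrt f\,G)$ along the same subsequence, and the first assertion follows.

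If $\mu_v$ is singular, there are closed $\mu_v$-null sets of $m$-measure arbitrarily close to 1. By Lemma 1, the integral of $|V_wv(sw,\cdot)|^2$ over such a set tends to 0. Hence $Zv(s,y)\to0$ in $m$-measure for all $(s,y)$, and every limit $F$ vanishes. ■

*Proof of Theorem 2.* Fix a realization for which Theorem 1 holds, and for which Lemma 1 holds for the countably many sequences used below. Put $k_w(\omega)=d\big(Q_w(sw,\omega),Q_w(s'w,\omega)\big)$, so that

$$\Lambda(Zx)=\int_0^1k_w(\omega+y/w)\,dy .$$

By Lemmas 1 and 2, $\int k_w\,dm$ is bounded. With $M=M_w(sw)$ and $M'=M_w(s'w)$,

$$K_w(sw,s'w)=\frac1M\Big(\int_Bk_w\,dm+M-M'\Big)+\log\frac{M'}M , \tag{8}$$

and both $M$ and $M'$ tend to $\mu(B)$.

Let $E_c$ be the set of frequencies within $c/w$ of $\partial B$. The integrals of $k_w$ and of $\Lambda(Zx)$ over $B$ differ by at most

$$\int_{E_1}k_w\,dm\le\int_{E_2}\Lambda(Zx)\,dm\le C\int_{|u|\le R+1}\int_{E_{R+3}}Q_w(uw,\omega)\,dm\,du .$$

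This tends to 0, by Lemma 1 and because $\mu(\partial B)=0$. Therefore

$$K_w(sw,s'w)=\frac1{\mu(B)}\int_B\Lambda(Zx)\,dm+o(1). \tag{9}$$

We now work along an arbitrary sequence $w\to\infty$. By Theorem 1, the variables $\iint_{D_{R+1}}|Zn|^2$ converge in law under $m$ to $f\iint_{D_{R+1}}|G|^2$. By Lemma 1 their means converge to the mean of this limit. They are thus uniformly integrable, and so are the variables $\|Zn\|_R^2$.

The variables $\|Zv\|_R^2$ are only known to be bounded in $L^1(m)$. Since $\varepsilon$ is arbitrary in (4), this suffices to make

$$\Lambda(Zv+Zn)-\Lambda(Zv)$$

uniformly integrable. The same holds with $\sqrt f\,G$ in place of $Zn$. This difference is a continuous function of the pair of fields, and $m(\partial B)=0$. Theorem 1 therefore yields

$$\int_B\Lambda(Zx)\,dm=\int_B\mathbb E_G\,\Lambda\big(Zv+\sqrt f\,G\big)\,dm+o(1). \tag{10}$$

Statement (i) follows from (9), (10) and Lemma 3.

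If $\mu_v$ is singular, then $Zv\to0$ in measure, and the difference above converges in law to $\Lambda(\sqrt f\,G)$. By the equality case of Lemma 3,

$$\int_B\Lambda(Zx)\,dm=\int_B\Lambda(Zv)\,dm+\kappa\int_Bf\,dm+o(1). \tag{11}$$

Applying (9) to $x$ and to $v$ gives (iii).

If $\mu_v$ is purely atomic, the spectral theorem shows that $v_0$ is an $L^2$ limit of finite sums $v_0'$ of eigenfunctions of $\sigma$. Each realization of $v'$ is a finite sum of pure tones, so $\int\Lambda(Zv')\,dm\to0$ by Lemma 4. By (4) and Lemma 1,

$$\limsup_{w\to\infty}\int\Lambda(Zv)\,dm\le C\varepsilon\,\mathbb E|v_0'|^2+C_\varepsilon\,\mathbb E|v_0-v_0'|^2 .$$

Let $v_0'\to v_0$, and then $\varepsilon\to0$. Together with (9) and (11), this proves (ii). ■

*Proof of Theorem 3.* Write $\langle\,\cdot\,\rangle=\mathbb E\int_0^1dt\int dm$, and drop the index $w$ from $Q$ and $M$. Then $\langle Q\rangle=\langle M\rangle=1$. By stationarity and periodicity, we may integrate by parts in $t$ and in $\omega$ without boundary terms. Put

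$$I_0=\Big\langle\frac{w^2(\partial_tM)^2}{M}\Big\rangle,\qquad I_1=\Big\langle\frac{w^2(\partial_tQ)^2}{Q}\Big\rangle,\qquad I_2=\Big\langle\frac{(\partial_\omega Q)^2}{w^2Q}\Big\rangle .$$

By the ergodic theorem, $\bar J=I_1-I_0$.

For $t\in[0,1]$, (3) gives $M\to1$ and $w\,\partial_tM\to0$ almost surely. By the Cauchy–Schwarz inequality, $w^2(\partial_tM)^2/M\le C\mathcal E_w(x)$, and the variables $\mathcal E_w(x)$ are uniformly integrable. Hence $I_0\to0$.

*The lower bound.* For $0\le u\le1$ and $F\in\mathcal H$, the function $F^u(s,y)=e^{iuy}F(s+u,y)$ lies in $\mathcal H$. By Cauchy's estimates, $\|F^u-F\|_R\le Cu\|F\|_{R+2}$. We have $I_1=\langle\Lambda_0((Zx)^{t/w})\rangle$. Thus (4) and Lemma 1 give

$$\bar J(w)=\mathbb E\int\Lambda_0(Zx)\,dm+o(1). \tag{12}$$

The proof of (10) used only the properties of $\Lambda$ listed in Lemma 2, so (10) holds for $\Lambda_0$. By Lemma 3 and Fatou's lemma, $\liminf\bar J(w)\ge\theta$. The same bound for $\mathcal J$ follows.

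*An entropy identity.* Expanding the square gives

$$Q=\frac1{w\sqrt\pi}\sum_{k,l}x_k\bar x_l\;e^{-(t-(k+l)/2)^2/w^2}\,e^{-(k-l)^2/4w^2}\,e^{-i(k-l)\omega}.$$

Differentiating term by term, we find

$$w\,\partial_wQ=\tfrac12\big(w^2\partial_t^2-w^{-2}\partial_\omega^2\big)Q,\qquad w\,\partial_wM=\tfrac12w^2\partial_t^2M . \tag{13}$$

Since $\log|H|$ is harmonic away from the zeros, $(w^2\partial_t^2+w^{-2}\partial_\omega^2)\log Q=-2$ almost everywhere. Multiplying by $Q$ and averaging gives Carlen's identity in the form $I_1+I_2=2\langle Q\rangle$. In particular $0\le\bar J\le2$.

Let $h(w)=-\langle Q\log(Q/M)\rangle$. Suppose first that the signal is bounded. Differentiate $\langle(Q+\varepsilon)\log(Q+\varepsilon)\rangle$ and $\langle(M+\varepsilon)\log(M+\varepsilon)\rangle$ by means of (13), integrate by parts, integrate in $w$, and let $\varepsilon\to0$. This gives

$$h(W)-h(1)=\frac12\int_1^W(I_1-I_2-I_0)\,\frac{dw}w .$$

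For a general signal, apply this formula to the truncations $x_k\mathbf 1\{|x_k|\le r\}$ and let $r\to\infty$. Dominated convergence applies for the following reasons. We have $(\partial Q)^2/Q\le4|\partial V_wx|^2$ for either derivative, and $0\le\int Q\log(Q/M)\,dm\le\max_\omega Q$. For $t\in[0,1]$ and $w\le W$, these bounds and the integrand of $I_0$ are at most $C_W\,\mathcal E_W(x)$, uniformly in $r$.

Since $\frac12(I_1-I_2-I_0)=\bar J-1+\frac12I_0$ and $I_0\to0$, we conclude that

$$\mathcal J(W)=1+\frac{h(W)}{\log W}+o(1). \tag{14}$$

*Comparison with the spectrum.* Let $q(\omega)=\mathbb E\int_0^1Q\,dt$. By (6), $q$ is the density with respect to $m$ of $Y=\lambda+\xi$ modulo $2\pi$. Here $\lambda$ has law $\mu$, and $\xi$ is an independent centered normal variable of variance $1/2w^2$. We have

$$h(w)=-\int q\log q\,dm-\mathcal I(w),\qquad\mathcal I(w)=\Big\langle Q\log\frac Q{Mq}\Big\rangle\ge0 ,$$

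where the sign follows from Jensen's inequality, since $\langle Mq\rangle=1$.

Let $\iota$ be the index of the arc containing $\lambda$, among $\lceil w\rceil$ equal arcs. The conditional differential entropy of $Y$ given $\iota$ is $-\log w+O(1)$. Indeed it is at least the entropy of $\xi$ modulo $2\pi$, and $Y$ lies at mean distance $O(1/w)$ from the center of that arc. The conditional entropy of $\iota$ given $Y$ is $O(1)$, because the cyclic distance from $\iota$ to the index of the arc containing $Y$ has bounded mean. Writing the mutual information of $\iota$ and $Y$ in two ways, we get

$$-\int q\log q\,dm=\mathrm{Ent}_w(\mu)-\log w+O(1).$$

With (14), this gives

$$\mathcal J(W)=\frac{\mathrm{Ent}_W(\mu)-\mathcal I(W)}{\log W}+o(1),$$

and the upper bound follows.

Finally, assume the fourth moment condition. For $w\ge1$, the sum of the moduli of the terms in (6) is at most a constant times the largest one. Hence $\mathbb E\,Q(t,\omega)\le Cq(\omega)$ for all $t$, and so $\mathbb E\,Q^2\le Cq^2$. Using $\langle M\log M\rangle\ge0$ and Jensen's inequality,

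$$\mathcal I(w)\le\langle Q\log(Q/q)\rangle\le\log\langle Q^2/q\rangle\le C .$$

This proves the last assertion. ■

*Proof of Proposition 1.* Let $q_1<q_2<\cdots$ be primes with $q_h>10h$ and $q_{h+1}\ge2q_h$, growing as fast as required below. Put $P_h=q_1\cdots q_h$. Let the variables $U_h$ be independent and uniform on $\mathbf Z/q_h\mathbf Z$, and define

$$\epsilon^h_k=\operatorname{sign}\,\sin\big(2\pi(k+U_h)/q_h\big).$$

The sum $\epsilon_1^h+\dots+\epsilon_h^h$ has a symmetric law, and it equals $\pm h$ with probability greater than $1/2$. Its characteristic function is thus real, equal to 1 at 0, and negative at $\pi/h$. It vanishes at some $\alpha_h\in(0,\pi/h)$.

The series $\nu_k=\sum_h\alpha_h\epsilon^h_k$ converges almost surely, since its terms are independent and centered, with summable variances. Take $x_0$ uniform on the unit circle and independent of the $U_h$. Define $x$ by $x_k=x_{k-1}e^{i\nu_k}$. This sequence is stationary. By independence and the choice of $\alpha_h$, we have $\mathbb E\,x_h\bar x_0=0$ for every $h\ge1$. So $\mu=m$.

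The sequence $\nu$ is a factor of an ergodic rotation, the primes being distinct. It therefore has the same law under almost every ergodic component of $(x,\nu)$. The products $x_k\bar x_l$ depend only on $\nu$, and hence so does the spectrogram. We may thus replace $x$ by such a component, and Assumption 1 holds.

Suppose that $hP_h\le w\le q_{h+1}/h$. With probability $1-O(h^{-1/2})$, all the sequences $\epsilon^i$ with $i>h$ are constant on $|k|\le\sqrt h\,w$. Each $\epsilon^i$ sums to zero over a period. So on this event and on this range, $x$ coincides with a sequence $a$ of modulus 1 which is the product of a pure tone and a $P_h$-periodic sequence.

The frequencies of $a$ are spaced by $2\pi/P_h\ge h/w$, and $\sum|c_j|^2=1$. Moreover $\mathcal E_w(x-a)\to0$ as $h\to\infty$. Outside the event, $\int\Lambda_0(Zx)\,dm\le C$. By Lemmas 1 and 4, (4) and (12), $\bar J(w)\to0$ as $h\to\infty$, uniformly over these widths.

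The remaining widths form a bounded initial interval and the intervals $[q_{h+1}/h,\,(h+1)P_{h+1}]$. The logarithmic length of such an interval is $\log\big(h(h+1)P_h\big)$, which does not depend on $q_{h+1}$. If the primes grow fast enough, these widths have logarithmic density zero. Since $\bar J\le2$, we conclude that $\mathcal J(W)\to0$. ■

*Proof of Corollary 1.* Translate the time $tT_w$ to the origin, which does not change the law of any source. Let $a$ be the speech signal, and work on the event $X^l_t=j$. There $a-x^{l,j}$ vanishes for $|k|<T_w/2$, and it is bounded in modulus by $2\sum_i|x_k^{l,i}|$ elsewhere. Since $T_w/w\to\infty$, we get $\mathcal E_w(a-x^{l,j})\to0$ in probability.

By Lemma 1 and (4), $\int|\Lambda(Za)-\Lambda(Zx^{l,j})|\,dm\to0$ in probability, and the column energies of the two signals have the same limits. The derivation of (9) therefore applies to $a$, with the same limit as for $x^{l,j}$. The first assertion now follows from (2).

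Since $\chi$ is strictly decreasing, the cut-points $c_j$ strictly separate the limits $\chi(\bar\kappa\theta^{l,j})$. This gives the other assertions. ■

*Proof of Corollary 2.* The marginal law of $\omega$ in Theorem 1 is fixed, so the convergence persists after conditioning on $\{f>0\}$. By Lemma 2 and formula (8) on the interval $[0,b]$, the sonority is a function of $Zx$ which is continuous on $\mathcal H\setminus\{0\}$. By Hurwitz's theorem the same is true of the counting measure of the zeros, for the vague topology. Neither changes when the field is multiplied by a nonzero constant. The factor $\sqrt{f(\omega)}$ therefore disappears from the limit. ■

## REFERENCES

ANGST J., PAUTREL T., POLY G., "Real zeros of random trigonometric polynomials with dependent coefficients", *Trans. Amer. Math. Soc.* 375, 2022.

ANGST J., POLY G., "Variations on Salem–Zygmund results for random trigonometric polynomials: application to almost sure nodal asymptotics", *Electron. J. Probab.* 26, 2021.

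BARDENET R., FLAMANT J., CHAINAIS P., "On the zeros of the spectrogram of white noise", *Appl. Comput. Harmon. Anal.* 48, 2020.

BARRERA D., PELIGRAD M., "Quenched limit theorems for Fourier transforms and periodogram", *Bernoulli* 22, 2016.

CARLEN E.A., "Some integral identities and inequalities for entire functions and their application to the coherent state transform", *J. Funct. Anal.* 97, 1991.

CASSANDRO M., COLLET P., DUARTE D., GALVES A., GARCIA J., "A stochastic model for the speech sonority", *Mathématiques et sciences humaines* 180, 2007, p. 43-55.

COHEN G., CONZE J.-P., "The CLT for rotated ergodic sums and related processes", *Discrete Contin. Dyn. Syst.* 33, 2013.

CROS A., DEMOLIN D., FLESIA A.G., GALVES A., "On the relationship between intra-oral pressure and speech sonority", *Interspeech 2005*, Lisbon.

FAŸ G., MOULINES E., SOULIER P., "Nonlinear functionals of the periodogram", *J. Time Ser. Anal.* 23, 2002.

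GALVES A., GARCÍA J., DUARTE D., GALVES C., "Sonority as a basis for rhythmic class discrimination", *Speech Prosody 2002*, Aix-en-Provence.

GUIONNET A., SHLYAKHTENKO D., "On classical analogues of free entropy dimension", *J. Funct. Anal.* 251, 2007.

IVANISVILI P., VOLBERG A., "From discrete flow of Beckner to continuous flow of Janson in complex hypercontractivity", arXiv:1709.08095, 2017.

McLEISH D.L., "Dependent central limit theorems and invariance principles", *Ann. Probab.* 2, 1974.

NOBRE J., "Identificação de classes rítmicas de língua: modelagem de cadeias categorizadas da sonoridade usando árvores probabilísticas", *Revista Colombiana de Estadística* 31, 2008, p. 229-240.

PELIGRAD M., WU W.B., "Central limit theorem for Fourier transforms of stationary processes", *Ann. Probab.* 38, 2010.

RÉNYI A., "On the dimension and entropy of probability distributions", *Acta Math. Acad. Sci. Hungar.* 10, 1959.

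ROKHLIN V.A., SINAI Ya.G., "Construction and properties of invariant measurable partitions", *Dokl. Akad. Nauk SSSR* 141, 1961.

SALEM R., ZYGMUND A., "Some properties of trigonometric series whose terms have random signs", *Acta Math.* 91, 1954.

WU Y., VERDÚ S., "MMSE dimension", *IEEE Trans. Inform. Theory* 57, 2011.
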